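\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\MLB}{\textsc{MaxLin2-B}[$W$]}
\newcommand{\MLC}{\textsc{Max-($=3$,$=3$)-Lin2-B}[$m$]}

\begin{document}

\title{Satisfying Almost All Linear Equations over $\F$:\\ a Dichotomy for Excluded Immersions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the problem MaxLin2-B[$W$] we are given a weighted system of linear equations over $\F$ and a parameter $k$, and we ask whether some assignment falsifies equations of total weight at most $k$. Crowston, Gutin, Jones and Yeo showed that the problem is W[1]-hard with three variables per equation and three appearances per variable, and that it is fixed-parameter tractable if either number is lowered to two.

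We determine exactly how far their hardness result can be improved by excluding an immersion from the incidence graph of the system. Let $H$ be a fixed simple graph whose vertices are labelled as variables or equations, and consider the systems whose incidence graphs contain no label-preserving immersion of $H$. We prove that on these systems the problem is fixed-parameter tractable if $H$ is planar and has maximum degree at most three, and is W[1]-hard otherwise. The hardness holds for unweighted systems with planar cubic incidence graphs. Hence, unless FPT=W[1], the planar subcubic incidence graphs form the unique minimal immersion-closed class on which the problem is intractable.
\end{abstract}

\section{Introduction}\label{sec:i}

Gaussian elimination decides whether a linear system over $\F$ is consistent, but it is of little help when a few of the equations may be wrong. Finding those equations is the decoding problem for binary linear codes, and it contains graph problems such as \textsc{Edge Bipartization}. It is therefore natural to ask which patterns of variables and equations make it hard.

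We follow the notation of Crowston {\em et al.} \cite{CGJY}. An instance of \MLB{} is a system $S$ of $m$ linear equations over $\F$, with positive integral weights of sum $W$, and a parameter $k$. The question is whether some assignment satisfies equations of total weight at least $W-k$. In the special case \MLC, all weights are 1, the left-hand sides are distinct, each equation has three variables and each variable appears three times. It is proved in \cite{CGJY} that this special case is W[1]-hard. It is also proved there that \MLB{} is fixed-parameter tractable if all equations have at most two variables, and polynomial time solvable if all variables appear at most twice.

This boundary has since been studied in several directions. Kim {\em et al.} \cite{KKPW} gave a parameterized dichotomy for all finite Boolean constraint languages, Bonnet {\em et al.} \cite{BELM} proved that constant-factor approximation of the number of falsified equations is W[1]-hard, and Dabrowski {\em et al.} \cite{DJOOW} considered other rings. Other work deals with instances close to the two tractable cases. Fomin {\em et al.} \cite{FGLSZ} gave parameterized algorithms for low-rank perturbations of graphic and cographic matroids, which cover systems with a bounded number of equations in more than two variables. Fang {\em et al.} \cite{FSW} gave algorithms for nearly-graphic constraint matrices. We know of no earlier classification for a general family of restrictions on the incidence graph.

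A {\em coloured graph} is a multigraph in which each vertex is blue or red. The {\em incidence graph} of $S$ has a blue vertex for each variable, a red vertex for each equation, and an edge for each appearance of a variable in an equation. A simple coloured graph $H$ is {\em immersed} in a coloured graph $G$ if there are a colour-preserving injection $\phi:V(H)\to V(G)$ and pairwise edge-disjoint paths in $G$, one from $\phi(a)$ to $\phi(b)$ for each edge $ab$ of $H$. Otherwise $G$ is {\em $H$-free}, and a system is $H$-free if its incidence graph is. A graph is {\em subcubic} if its maximum degree is at most three.

The two tractable cases of \cite{CGJY} are the $H$-free systems for $H=K_{1,3}$, with its two proper colourings. Likewise, a system with at most $r$ equations in more than two variables excludes $r+1$ disjoint copies of $K_{1,3}$ with red centres. In this paper we settle the parameterized complexity for every $H$: {\em on $H$-free systems, \MLB{} is fixed-parameter tractable if $H$ is planar and subcubic, and is W[1]-hard otherwise.}

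The lower bound is proved in Section \ref{sec:HR}, where we show that \MLC{} remains W[1]-hard for planar incidence graphs. Most of the work goes into showing that this cannot be improved. In Section \ref{sec:SR} we prove that a 3-edge-connected graph which excludes a planar subcubic $H$ has no large grid minor with both colours in every branch set. In Section \ref{sec:AR} we turn this into an algorithm with running time $f(k,H)\cdot|S|^{O(1)}$, which needs no bound on the lengths of the equations or on the numbers of appearances. Section \ref{sec:last} lists some questions that remain open.

\section{Hardness Results}\label{sec:HR}

We proceed in two steps. The first makes the incidence graph planar and subcubic, and the second makes it cubic. Both take polynomial time and leave $k$ unchanged. The first step uses the well-known crossover made of three sums (see \cite{McColl}), which has to be protected against falsified equations.

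\begin{lemma}\label{lem:planar}
The problem \MLB{} is W[1]-hard for systems with unit weights and planar subcubic incidence graphs.
\end{lemma}

\begin{proof}
Take an instance of \MLC{} with $k<m$. Draw its incidence graph with straight edges in general position, and direct each edge from its variable to its equation.

We {\em uncross} the drawing as follows. Each edge receives a new copy of its variable after each of its crossings, and the equation at its end uses the last copy. If a crossing is entered by $x,y$ and left by their copies $x',y'$, add a variable $z$ and the equations
$$x+y+z=0,\qquad y+z+x'=0,\qquad x+z+y'=0.$$
These hold if and only if $x'=x$, $y'=y$ and $z=x+y$. Putting $z$ at the crossing and the equations in three of the four sectors around it gives a plane drawing. Give the new equations weight $k+1$ and call them {\em heavy}. The new instance is equivalent to the old one.

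Next, replace each heavy equation by $2k+1$ copies of weight 1. Draw them in a disc which meets the rest of the drawing only in their three variables, so that edges with a common end do not cross. Uncross again, now with equations of weight 1. An assignment satisfying the heavy equation extends to one satisfying all equations in the disc. Suppose instead that the three variables falsify the heavy equation. Then each of the $2k+1$ copies is falsified or has an edge through a crossing with a falsified equation. A crossing involves at most two copies, so at least $k+1$ equations are falsified. Thus the instance is again equivalent.

Finally, let $x$ be a variable with $d>3$ appearances. Replace it by variables $x_{i,j},x'_{i,j}$ $(1\le i,j\le d)$, and add the equations
$$x_{i,j}=x'_{i,j},\qquad x'_{i,j}=x_{i+1,j},\qquad x'_{i,j}=x_{i,j+1}$$
whenever the indices are in range. This is a $d\times d$ grid with each vertex split into an edge. Replace the $j$th appearance of $x$, in the cyclic order of the drawing, by $x_{1,j}$. The graph stays planar and the new vertices have degree at most three.

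The minimum number of falsified equations is unchanged. Indeed, if no row of the grid is constant, then at least $d$ new equations are falsified, and we may give $x$ any value. If some row is constant with value $\ep$, put $x=\ep$. Each $j$ with $x_{1,j}\ne\ep$ is then paid for by a falsified equation in column $j$.
\end{proof}

\begin{theorem}\label{thm:hard}
The problem \MLC{} is W[1]-hard for systems with planar incidence graphs.
\end{theorem}

\begin{proof}
Start from Lemma \ref{lem:planar} and treat each component separately. To {\em subdivide} an appearance of $x$, replace it by a new variable $x'$ and add the equation $x+x'=0$. This does not change the optimum. Subdivide every appearance once, so that any two equations share at most one variable.

Give each vertex $v$ exactly $3-\deg(v)$ {\em stubs}, drawn in faces incident with $v$. A stub has charge $+1$ at a variable and $-1$ at an equation, so the total charge is divisible by 3. Subdividing an edge between two faces creates one stub of each sign, and we may put the positive stub in either face and the negative stub in the other. Working from the leaves of a spanning tree of the dual graph, we can therefore make the charge of every face divisible by 3.

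In each face, repeatedly join two consecutive stubs of opposite signs. The remaining stubs have the same sign. Split them into consecutive triples and join each triple to a new vertex of the other colour, giving new equations right-hand side 0. We obtain a cubic bipartite plane multigraph.

Now replace each edge made from stubs, say between a variable $x$ and an equation $e$, by the following gadget. Take new variables $y_0,\ldots,y_7$, write $y_8=y_0$, add $y_1$ to the left-hand side of $e$, and add the equations
$$y_{i-1}+y_i+y_{i+1}=0\quad(1\le i\le 7),\qquad y_7+y_0+x=0.$$
The gadget is an octagonal prism with one edge removed, attached at the two ends of that edge. So the incidence graph is planar and cubic.

The first seven equations give $y_0,\ldots,y_8$ period three, so $y_2=y_8=y_0$ and $y_7=y_1=0$. Hence, for either value of $x$, the gadget has exactly one solution, and in it $y_1=0$. A gadget can thus affect $e$ only by falsifying one of its own equations, and the optimum is unchanged.

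The equations of a gadget are distinct and each contains at least two of its variables, while every other equation contains at most one of them. Two equations outside the gadgets share at most one variable. So all left-hand sides are distinct.
\end{proof}

\section{Structural Results}\label{sec:SR}

For a vertex set $X$, let $\delta(X)$ be the set of edges with exactly one end in $X$. The {\em $N$-grid} is the $N\times N$ grid. Its vertices are called {\em points}, and distances between points are measured in the maximum norm. A {\em model} of the grid in $G$ consists of disjoint connected {\em branch sets} $D(p)\subseteq V(G)$, one for each point, and an edge between $D(p)$ and $D(p')$ for each grid edge $pp'$. Following Protopapas {\em et al.} \cite{PTW}, we call a model a {\em rainbow grid} if every branch set contains both colours.

Vertices are {\em $L$-spread} in a model if they lie in the branch sets of points at distance more than $L$ from each other and from the boundary of the grid. Edges are $L$-spread if every choice of one end from each of them is.

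We use two known results. The first is the algorithmic form of the Grid Theorem \cite{RS5,PR}. The second is the bound on important cuts \cite{Marx,CLL}; see \cite[Chapter 8]{book}.

\begin{itemize}
\item[(G)] There are computable functions $\tau,f$ and an algorithm which, given a graph $G$ and an integer $N$, finds in time $f(N)|G|^{O(1)}$ either a model of the $N$-grid or a tree decomposition of width at most $\tau(N)$.
\item[(I)] Let $v$ be a vertex of $G$, let $Z\subseteq V(G)\setminus\{v\}$, and consider the connected sets $X$ with $v\in X$, $X\cap Z=\emptyset$ and $|\delta(X)|\le K$. In time $4^K|G|^{O(1)}$ one can find at most $4^K$ of these sets so that each of the others is contained in one of them.
\end{itemize}

All constants in this section are computable. We begin with an elementary routing lemma in the spirit of \cite{RS7}. A {\em margin} of a grid consists of its first few and last few rows and columns, at least two on each side. A {\em hole} is a rectangular subgrid together with four {\em outlets}. These are grid edges leaving the hole, one on each side and none at a corner.

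\begin{lemma}\label{lem:holes}
For every $q$ there is an $L=L(q)$ with the following property. For every set $P$ of at most $q$ points of an $N$-grid, $N>2L$, there are a margin of width at most $L$ and holes of diameter at most $L$, all pairwise disjoint and non-adjacent, such that:
\begin{itemize}
\item[(a)] For each $p\in P$, the points within distance 2 of $p$ all lie in one hole or all lie in the margin.
\item[(b)] Let $F$ be a simple planar graph whose vertices are distinct holes, and let $\deg_F(a)\le4$ outlets be chosen for each vertex $a$. Then the grid has internally disjoint paths, one for each edge $ab$ of $F$, which begin and end with chosen outlets of $a$ and $b$, and whose inner points avoid the holes and the margin.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q_1,q_2\le q$. Consider a simple planar graph whose vertices are distinct elements of $\Lambda=\{1,\ldots,q_1\}\times\{1,\ldots,q_2\}$, with $\deg(a)$ of the four axis directions chosen at each vertex $a$. By a homeomorphism, a plane drawing of it can be moved into the open rectangle $(0,q_1+1)\times(0,q_2+1)$ so that the vertices are in their places, the edges leave them in the chosen directions, and the edges otherwise avoid $\Lambda$. (We do not prescribe which edge takes which direction.) We may take the edges to consist of horizontal and vertical segments. There are finitely many choices of the data. Fix a drawing for each, and let $\ell\ge1$ bound the number of lines used by any of these drawings.

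Now take the intervals of rows $\{1,2\}$, $\{N-1,N\}$ and $[a-2,a+2]\cap[1,N]$ for each row $a$ that meets $P$. Merge two intervals, together with the rows between them, as long as they overlap or are separated by fewer than $\ell$ rows. Each resulting interval has at most $L=(q+2)(\ell+5)$ rows. Do the same for the columns. The first and last intervals form the margin, and the products of the inner intervals are the holes. This gives (a).

Let the third row or column of an inner interval be its {\em representative}. The outlets of a hole are the edges in which its two representatives leave it. For (b), identify the holes with the elements of $\Lambda$ and take the drawing fixed above. Map its lines with integer coordinates to the representatives, and its other lines, in order, to rows and columns in the gaps between the intervals. The image avoids the margin, and the image of an edge meets the holes only at its two ends. Removing the parts inside the holes gives the required paths.
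\end{proof}

We will repeatedly use the fact that a digraph with $t$ vertices and out-degrees at most $d$ has an independent set of size at least $t/(2d+1)$.

\begin{lemma}\label{lem:rainbow}
For all $g,d$ there are $M,L$ with the following property. Let $u_1,\ldots,u_M$ be $L$-spread in a grid model in a coloured graph $G$. Let $X_1,\ldots,X_M$ be disjoint connected sets such that $X_i$ contains $u_i$, contains both colours, and meets at most $d$ branch sets. Then $G$ has a rainbow $g$-grid.
\end{lemma}

\begin{proof}
Put $M=(2d+1)g^2$ and $L=L(Md)$. Apply Lemma \ref{lem:holes} to the points whose branch sets meet some $X_i$. The vertices $u_i$ lie in distinct holes; let $O_i$ be the union of the branch sets in the hole of $u_i$. Each $X_i$ meets at most $d$ of the sets $O_j$, so for some $g^2$ indices the connected sets $X_i\cup O_i$ are pairwise disjoint. Join these sets by Lemma \ref{lem:holes}(b), taking $F$ to be the $g$-grid.
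\end{proof}

The next lemma is a coloured relative of the grid theorems for immersions in \cite{Wollan,CDKS}. The difficulty is that a vertex of the desired colour need not be a branching vertex of the grid, and that its three paths to the grid may end anywhere.

\begin{lemma}\label{lem:imm}
For every simple planar subcubic coloured graph $H$ there is a $g(H)$ such that $H$ is immersed in every 3-edge-connected coloured graph $G$ with a rainbow $g(H)$-grid.
\end{lemma}

\begin{proof}
Put $h=|V(H)|$, $n_0=20h+4$, $K=3n_0$, $M=n_0(K4^K+1)$ and $L=L(6M)$. Choose $N$ so that the $N$-grid has points $p_1,\ldots,p_{2M}$ at distance more than $L$ from each other and from the boundary. Let $g(H)=2N-1$, and let $C(a,b)$ be the branch sets of the rainbow grid.

\smallskip\noindent\textbf{A skeleton.}
Let the subgraph $\Omega$ consist of the edges of the model along the odd rows and odd columns, together with a minimal tree connecting their ends in each branch set that they meet. Then $\Omega$ is a model of the $N$-grid with branch sets
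$$D(a,b)=V(\Omega)\cap\bigl(C(2a-1,2b-1)\cup C(2a,2b-1)\cup C(2a-1,2b)\bigr),$$
where sets with an index out of range are empty. Call the vertices of degree at least three in $\Omega$ {\em nodes}, and call the paths of $\Omega$ between nodes and with no inner node {\em wires}. If $p$ is not on the boundary, then $D(p)$ and its four outgoing edges form a tree with four leaves, so every path of $\Omega$ across $D(p)$ contains a node.

For $p_i=(a,b)$ choose $v_i\in C(2a,2b)$, so that $M$ of the $v_i$ are blue and $M$ are red. By 3-edge-connectivity, $v_i$ has three edge-disjoint paths, its {\em legs}, each of which meets $\Omega$ exactly in its last vertex, its {\em foot}.

There are also paths from $v_i$ to $\Omega$ inside $C(2a,2b)\cup C(2a,2b-1)$ and inside $C(2a,2b)\cup C(2a-1,2b)$. They first meet $\Omega$ in $D(p_i)$, at inner vertices of two different wires. One of these wires has the foot of at most one leg in its interior; let $Q_i$ be the path ending on that wire. Follow $Q_i$ backwards until it first meets a leg, and reroute that leg from there along $Q_i$. Now one foot of $v_i$ lies in $D(p_i)$, and the three feet are not all inner vertices of one wire. The paths $Q_i$ are pairwise disjoint, but legs of different vertices may overlap.

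\smallskip\noindent\textbf{An auxiliary graph.}
Apply Lemma \ref{lem:holes} to the at most $6M$ points $p$ for which $D(p)$ contains a foot. Each unit square of the $N$-grid corresponds to a cycle of $\Omega$. Let $\Omega_0$ be the union of the cycles of the squares contained in the margin. It is a connected union of cycles, so it is 2-edge-connected. The cycles of the squares around a point $p$ cover $D(p)$, so by (a) every foot in the margin lies in $\Omega_0$.

Let $G^*$ consist of all legs, the paths $Q_i$, the graph $\Omega_0$, the parts of $\Omega$ inside the holes, and a new vertex $z$. Include each outlet as an edge from its hole to $z$, and add two parallel edges from some vertex of $\Omega_0$ to $z$. In the rest of the proof, $\delta$ refers to $G^*$. The points $p_i$ lie in distinct holes, so the $Q_i$ extend to edge-disjoint paths to $z$. Therefore
\begin{equation}\label{eq:few}
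\mbox{a set $Y$ with $z\notin Y$ contains at most $|\delta(Y)|$ of the vertices $v_i$.}
\end{equation}

We claim that $|\delta(X)|\ge3$ whenever $v_i\in X$ and $z\notin X$. Suppose that $|\delta(X)|\le2$. If $p$ lies in a hole but not on its perimeter, then every node in $D(p)$ has three edge-disjoint paths to $z$: leave $D(p)$ in three directions, go straight to the perimeter, and follow that side of the hole to its outlet. So $X$ contains no such node.

Some foot of $v_i$ lies in $X$, since otherwise each leg contributes an edge to $\delta(X)$. By (a), this foot is in $\Omega_0$, or is an inner vertex of a wire which lies in a hole and has both ends outside $X$. That wire, or $\Omega_0$ with its two edges to $z$, contributes two edges to $\delta(X)$. By the choice of the legs, another foot of $v_i$ is not in the interior of that wire (respectively, not in $\Omega_0$). If this foot is outside $X$, its leg contributes a third edge. If it is in $X$, the same argument gives two further edges. This proves the claim.

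\smallskip\noindent\textbf{Making the paths disjoint.}
Call a set $V'$ of vertices $v_i$ {\em good} if $|\delta(X)|\ge3|X\cap V'|$ for all $X$ with $z\notin X$. Suppose that $V'$ is good, $|V'|<n_0$, and $V'\cup\{v_i\}$ is not good. Then some connected set $X$ violates the inequality for $V'\cup\{v_i\}$. It contains $v_i$, it meets $V'$ by the claim, and $|\delta(X)|\le K$. By (I), all such sets $X$ lie in one set $Y$ with $z\notin Y$ and $|\delta(Y)|\le n_0K4^K$. By (\ref{eq:few}) and the choice of $M$, we can extend $V'$ by a new vertex of either colour.

We thus obtain a good set with $10h+2$ vertices of each colour. By Menger's theorem, $G^*$ has pairwise edge-disjoint paths to $z$, three from each of these vertices. Discard the at most two vertices whose paths use the added edges from $\Omega_0$ to $z$. All remaining paths end with outlets. As a hole has four outlets, each vertex shares a final hole with at most nine others. So we can greedily choose, for each $a\in V(H)$, a vertex $\phi(a)$ of the same colour, in such a way that paths of different chosen vertices end in different holes.

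Assign the edges of $H$ at $a$ to distinct paths of $\phi(a)$, and split $a$ according to the holes in which these paths end. Splitting a vertex of degree at most three preserves planarity, so we obtain a planar graph $F$ on the holes. The paths given by Lemma \ref{lem:holes}(b) yield paths of $\Omega$ which share only outlets with $G^*$. Joining them to the paths from the vertices $\phi(a)$ gives edge-disjoint trails for all edges of $H$, and hence an immersion.
\end{proof}

\section{Algorithmic Results}\label{sec:AR}

We may assume that $k\ge1$. It is convenient to work with objects slightly more general than systems, similar to the normal realizations of Forney \cite{Forney}.

A {\em network} is a loopless coloured graph with a cost function $c_v:\F\to\mathbb{Z}_{\ge0}$ for each vertex and $c_e:\F^2\to\mathbb{Z}_{\ge0}$ for each edge. A {\em configuration} gives a {\em value} in $\F$ to each blue vertex and a bit to each of the two ends of each edge, so that every end at a blue vertex carries the value of that vertex. The value of a red vertex is the sum of the bits on the ends at it. The {\em cost} of the configuration is the sum of the costs of all vertex values and of the pairs of bits on all edges. Configurations form a vector space over $\F$. Only configurations of cost at most $k$ matter, so we cap all cost functions at $k+1$.

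A vertex or edge is {\em plain} if its cost function satisfies $c(0)=0$ and $c(a+b)\le c(a)+c(b)$, and is {\em special} otherwise. For a plain function, $c(a)=0$ implies $c(a+b)=c(b)$ for all $b$.

Suppose that some ends at a vertex $v$ have a cost depending only on their own bits, as for a loop or an edge whose other end has been removed. To {\em absorb} them, delete them and let the new $c_v(t)$ be the least joint cost of $v$ and these ends when $v$ has value $t$ after the deletion. Sums, linear substitutions, minimization over some of the arguments, and capping all preserve plainness.

Let $B$ and $R$ be the subgraphs induced by the blue and by the red vertices. Given integers $g$ and $s$, call a network {\em admissible} if it has no rainbow $g$-grid, no special edge, and at most $s$ special vertices. Call it {\em reduced} if in addition:
\begin{itemize}
\item[($*$)] An edge has cost zero only if its two bits are equal. An edge of $R$ has cost zero only if both bits are zero. A plain red vertex has cost zero only if its value is zero.
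\end{itemize}
An edge of $B$ is {\em irrelevant} if the minimum cost exceeds $k$ or some optimal configuration gives its ends equal values. An edge of $R$ is {\em irrelevant} if the minimum cost exceeds $k$ or some optimal configuration gives it two zero bits. As in the irrelevant vertex technique \cite{RS13}, we will find such edges in large grids.

In the next three lemmas, {\em FPT time} means a computable function of $g,k,s$ times a polynomial in the size of the network. In the first two proofs we start with $t$ edges and discard some of them in a fixed number of rounds. The number that survive tends to infinity with $t$, at a computable rate depending only on $g,k,s$. We choose $t$, and then $N$, large enough for the argument to go through.

\begin{lemma}\label{lem:blue}
There is an $N=N(g,k,s)$ such that, given a reduced network and a model of the $N$-grid in $B$, an irrelevant edge of $B$ can be found in FPT time.
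\end{lemma}

\begin{proof}
In this proof $\delta$ refers to $B$. Put $\kappa=2(k+1)4^k$, $K=k\kappa$ and $d=k^2\kappa$, and take $M,L$ from Lemma \ref{lem:rainbow}. We maintain a set $U\subseteq V(B)$ which contains the model and has $|\delta(U)|\le K$. Initially $U=V(B)$.

An {\em island} is a connected set $X\subseteq V(B)$ with $|\delta(X)|\le k$ which is disjoint from one of the first $k+1$ rows of the model. Every column that meets $X$ contains an edge of $\delta(X)$. So $X$ meets at most $k$ columns, and then, in the same way, at most $k$ rows. Thus it meets at most $k^2$ branch sets.

In a configuration of cost at most $k$, at most $k$ edges of $B$ join vertices of different values. So one of the first $k+1$ rows is constant. Fix such a row and call its value the {\em background}. Every component of the subgraph of $B$ induced by the vertices of the other value is an island.

Choose $L$-spread edges $e_1,\ldots,e_t$ of the model. Let $Y_i$ be the union of all islands containing an end of $e_i$. By (I) we can compute $Y_i$, and it is a union of at most $\kappa$ islands. If $Y_i$ is empty, then $e_i$ is irrelevant. So assume that each $Y_i$ contains an end $u_i$ of $e_i$. Then $Y_i$ is connected, meets at most $d$ branch sets, and has $|\delta(Y_i)|\le K$.

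\smallskip\noindent\textbf{Separating the sets $Y_i$.}
Each $Y_i$ contains at most $d$ of the $u_j$. So we can keep a $1/(2d+1)$ fraction of the indices and have $u_j\notin Y_i$ for $j\ne i$.

Now each vertex $w$ lies in at most $(K+1)4^{K+1}$ of the $Y_i$, by Marx's anti-isolation argument. Namely, join a new vertex $z$ to all remaining $u_j$. By (I), the sets $Y_i$ containing $w$ lie in one set which avoids $z$ and has at most $(K+1)4^{K+1}$ outgoing edges, and these include the corresponding edges $u_iz$.

If $Y_j$, $j\ne i$, meets or is adjacent to $Y_i$, then it contains the outer end of an edge of $\delta(Y_i)$. For each $i$ this happens for at most $K(K+1)4^{K+1}$ indices $j$. So we can keep a further fixed fraction of the indices and have the $Y_i$ pairwise disjoint and non-adjacent. Discard the at most $s$ sets containing a special vertex and the at most $K$ sets not contained in $U$.

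Apply (G) to each $B[Y_i]$. If it finds a model of the $N$-grid, start again with this model and with $U=Y_i$. Since $U$ becomes smaller, this happens at most $|V(B)|$ times. So assume that we have tree decompositions of width at most $\tau(N)$ for all $B[Y_i]$.

Join each index $i$ to the red vertices adjacent to $Y_i$. This bipartite graph has no matching of size $M$, for otherwise we could add the matched red vertex to each $Y_i$ and apply Lemma \ref{lem:rainbow}. By K\H{o}nig's theorem, after discarding fewer than $M$ indices, all red neighbours of the $Y_i$ lie in a set $A$ with $|A|<M$.

The {\em elements} of $Y_i$ are its vertices and all edges of the network incident with them. They are plain, and different sets $Y_i$ have no common element. Call $Y_i$ {\em balanced} if $c_v(1)=0$ and $c_e(1,1)=0$ for all its elements. Keeping at least half of the indices, we may assume that all $Y_i$ are balanced or none is. We choose $t$ so that more than $k+2^M$ indices remain.

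\smallskip\noindent\textbf{Choosing the edge.}
A {\em patch} in $Y_i$ is a configuration which is zero on all blue vertices and edges that are not elements of $Y_i$. Its {\em price} is the total cost of the elements of $Y_i$, and its {\em signature} is its vector of values on $A$. All other red vertices have value zero. Dynamic programming finds a cheapest patch in $Y_i$ for every signature. For each signature that occurs, mark one index whose patch is cheapest among all indices. Some index $i$ is unmarked, and we show that $e_i$ is irrelevant.

Let $y$ be an optimal configuration, of cost at most $k$ and with background $\ep$, in which the ends of $e_i$ differ. We first show that if $\ep=1$, then the $Y_j$ are balanced. Suppose that $\ep=1$ and none is balanced. If $u_j$ has value 0, then its island lies in $Y_j$ and has an outgoing edge, which has positive cost. If $u_j$ has value 1 and all elements of $Y_j$ have cost zero, then by ($*$) they carry only ones, and so $Y_j$ is balanced after all. Hence each of the more than $k$ sets $Y_j$ has an element of positive cost, a contradiction.

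Let $X\subseteq Y_i$ be the component of blue vertices of value $1+\ep$ which contains an end of $e_i$. Let $\pi$ be 1 on $X$, equal to $y+(\ep,\ep)$ on each edge incident with $X$, and zero on all other blue vertices and edges. Then $\pi$ is a patch in $Y_i$. By the previous paragraph, its price equals the cost of $y$ on $X$ and the incident edges, and $y+\pi$ has cost zero there.

Some marked $Y_j$ has a patch $\pi'$ with the same signature as $\pi$ and no larger price. The configuration $y+\pi+\pi'$ agrees with $y$ on all red vertices. Since the elements of $Y_j$ are plain, its cost is at most
$$\mathrm{cost}(y)-\mathrm{price}(\pi)+\mathrm{price}(\pi')\le\mathrm{cost}(y).$$
As $Y_j$ contains neither end of $e_i$, both ends now have value $\ep$.
\end{proof}

\begin{lemma}\label{lem:red}
There is an $N=N(g,k,s)$ such that, given a reduced network and a model of the $N$-grid in $R$, an irrelevant edge of $R$ can be found in FPT time.
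\end{lemma}

\begin{proof}
The {\em type} of a red vertex $u$ records, for each blue vertex $w$, the parity of the number of edges $uw$ and whether one of them has $c_e(1,1)>0$. A plain red vertex is {\em quiet} if more than $2k$ plain red vertices have its type. Let $T$ be the set of all other red vertices.

Given values $x$ of the blue vertices, let $c^x_u(a)$ be the least joint cost of $u$ and its edges to blue vertices, when the bits at $u$ on the edges of $R$ sum to $a$. We claim that $c^x_u=c^0_u$ if $u$ is quiet and $x$ comes from a configuration of cost at most $k$.

Indeed, in that configuration some plain red vertex $u'$ of the same type has cost zero, as do all its edges. By ($*$), the values $x_w$ sum to zero over the edges from $u'$ to blue vertices $w$, and $x_w=0$ if one of the edges $u'w$ has $c_e(1,1)>0$. Both statements then hold for $u$. So adding $(x_w,x_w)$ to every edge from $u$ to a blue vertex $w$ changes neither the cost of any of these edges nor the value of $u$. This proves the claim.

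\smallskip\noindent\textbf{A test for irrelevance.}
Form a graph $Q$ from $R$ by subdividing each edge $e=uv$ with a vertex $m_e$, and joining a new vertex $z$ to all $m_e$ and all quiet vertices. The edge $uz$ has length $2c^0_u(1)$, and the edges at $m_e$ have the following lengths:
\begin{align*}
um_e:&\quad c_e(1,0)+c_e(1,1)-c_e(0,1),\\
vm_e:&\quad c_e(0,1)+c_e(1,1)-c_e(1,0),\\
zm_e:&\quad c_e(1,0)+c_e(0,1)-c_e(1,1).
\end{align*}
These are nonnegative because $e$ is plain. The choices of bits on the edges of $R$ correspond to the edge sets $J$ of $Q$ with even degrees outside $T\cup\{z\}$, where $um_e\in J$ if and only if the end of $e$ at $u$ has bit 1. The length of $J$ is twice the total cost of the edges of $R$ and of the functions $c_u^0$ at the quiet vertices. For fixed $x$ as in the claim, the remaining cost depends only on the parities of the degrees of $J$ on $T$.

Suppose that deleting $m_e$ preserves all distances of at most $2k$ between vertices of $T\cup\{z\}$. Then $e$ is irrelevant. Indeed, the set $J$ of an optimal configuration of cost at most $k$ has length at most $2k$, and it contains edge-disjoint paths pairing up its odd-degree vertices. Replace each by a shortest path avoiding $m_e$ and take the symmetric difference of the new paths. This set has the same odd-degree vertices as $J$ and no larger length. The test takes polynomial time, so it remains to show that some edge passes it.

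\smallskip\noindent\textbf{Some edge passes the test.}
Take $M,L$ from Lemma \ref{lem:rainbow} with $d=k+1$. Suppose that $L$-spread edges $e_1,\ldots,e_t$ of the model all fail, and write $m_i=m_{e_i}$. For each $i$ there is a pair in $T\cup\{z\}$, at distance at most $2k$, all of whose shortest paths contain $m_i$. Let $P_i$ be one of these paths. By cutting it at $z$ and changing the pair if necessary, we may assume that $z$ is not an inner vertex. Traversing a whole edge of $R$ adds length $2c_e(1,1)\ge2$. So $P_i$ has at most $k+1$ red vertices, and at most $2k+3$ vertices in total.

By the Sunflower Lemma \cite{ER}, we may assume that any two of the sets $V(P_i)\cup\{z\}$ intersect in the same set $A$, where $|A|\le 2k+4$. Discard the indices with $m_i\in A$, and let $P'_i$ be the component of $P_i-A$ containing $m_i$. These paths are pairwise disjoint.

Suppose that $P_i'$ and $P_j'$ lie between the same two vertices of $A$ on $P_i$ and $P_j$. Both segments are shortest paths. Substituting the segment of $P_j$ for that of $P_i$ gives a walk of the same length as $P_i$ which avoids $m_i$, a contradiction. So, after discarding at most $|A|^2+s$ indices, each $P_i'$ contains an end $r_i\in T$ of $P_i$, and $r_i$ is plain. The red vertices of $P_i'$ form a connected set $X_i$ in $R$, of size at most $k+1$, which contains $r_i$ and an end of $e_i$.

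The $r_i$ are not quiet, so at most $2k$ of them have any given type. If there is no matching of size $M$ from the $r_i$ to blue vertices, then by K\H{o}nig's theorem all but at most $M$ of them have their blue neighbours in one set of size at most $M$. There are then at most $M+2k4^M$ indices left, which is false for large $t$. So there is such a matching. Adding the matched blue vertex to each $X_i$, we obtain a rainbow $g$-grid by Lemma \ref{lem:rainbow}, a contradiction.
\end{proof}

\begin{lemma}\label{lem:inner}
Given an admissible network, we can in FPT time find an optimal configuration or decide that the minimum cost exceeds $k$.
\end{lemma}

\begin{proof}
Apply the following rules as long as possible, absorbing any loops that arise.

\textbf{If $c_e(1,0)=0$ or $c_e(0,1)=0$}, then $c_e$ depends on at most one of its bits. Remove $e$ and absorb its two ends separately.

\textbf{If $e=uv$ is an edge of $R$ with $c_e(1,1)=0$}, then adding $(1,1)$ to $e$ does not change its cost. So the least joint cost of $u$, $v$ and $e$ depends only on the sum of all other bits at $u$ and $v$. Contract $e$ to a red vertex with this cost function.

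\textbf{If $u$ is a plain red vertex with $c_u(1)=0$}, then the bits at $u$ are unconstrained. Remove $u$, minimize the cost of each incident edge over its bit at $u$, and absorb its other end.

Each rule makes the network smaller and preserves the minimum cost. It also preserves admissibility, since deleting vertices or edges and contracting edges within $B$ or $R$ cannot create a rainbow grid. When no rule applies, the network is reduced.

Let $N$ be large enough for Lemmas \ref{lem:blue} and \ref{lem:red}, and apply (G) to $B$ and to $R$. If it finds a grid, find an irrelevant edge. If the edge is in $B$, identify its ends, adding their cost functions and absorbing loops. If it is in $R$, delete it. Then return to the rules.

Eventually both $B$ and $R$ have treewidth at most $\tau=\tau(N)$, where we may assume $\tau\ge1$. Then the network has no model of the $g(\tau+1)$-grid. Indeed, each of the $g^2$ blocks of size $(\tau+1)\times(\tau+1)$ in such a model has treewidth greater than $\tau$ and so contains both colours, and the blocks would form a rainbow $g$-grid. Thus (G) gives a tree decomposition of the whole network of bounded width. We finish by dynamic programming, recording a value for each blue vertex and a partial sum for each red vertex of a bag, and then undo the reductions.
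\end{proof}

\begin{theorem}\label{thm:fpt}
Let $H$ be a simple planar subcubic coloured graph. Then \MLB{} can be solved on $H$-free systems $S$ in time $f(k,H)\cdot|S|^{O(1)}$, where $f$ is computable and the exponent does not depend on $H$.
\end{theorem}

\begin{proof}
We use iterative compression \cite{RSV} and add the equations one at a time. Every subsystem of $S$ is $H$-free. So we may assume that we know an assignment falsifying at most $k+1$ equations, and that we must find one falsifying weight at most $k$ if it exists. After translating the variables by the known assignment, at most $k+1$ right-hand sides are nonzero.

Turn the incidence graph into a network. Variables have cost zero. An edge has cost $k+1$ if its bits differ, and zero otherwise. An equation costs its weight if its value differs from its right-hand side, and zero otherwise. The configurations of cost at most $k$ are exactly the assignments sought. The network $G$ is $H$-free and has at most $k+1$ special vertices and edges in total. We remove its vertices in stages while keeping both properties.

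Let $U$ be an inclusion-minimal nonempty vertex set with $|\delta(U)|\le2$. We can find one by examining the components of $G$ after each deletion of at most two edges. By minimality, $G[U]$ is connected. Let $G_U$ be $G[U]$, with an extra edge between the inner ends of the edges of $\delta(U)$ if there are two such ends.

The graph $G_U$ is 3-edge-connected or a single vertex. To see this, partition $U$ into two nonempty sets. By minimality, each has at least three outgoing edges in $G$. If one of the sets is incident with no edge of $\delta(U)$, then at least three edges of $G[U]$ join the two sets. Otherwise at least two edges of $G[U]$ join them, and so does the extra edge.

Let $2H$ be the disjoint union of two copies of $H$. If $2H$ were immersed in $G_U$, then one copy would avoid the extra edge, and $G$ would not be $H$-free. By Lemma \ref{lem:imm}, $G[U]$ therefore has no rainbow $g(2H)$-grid.

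Try all of the at most $4^{k+3}$ choices of bits on $\delta(U)$ and on the special edges of $G[U]$. For each choice, remove these edges and record their bits in the cost functions of their ends in $U$: a blue end pays $k+1$ for the wrong value, and the argument of the function at a red end is shifted. What remains of $G[U]$ is admissible with $g=g(2H)$ and $s=2k+4$. Using Lemma \ref{lem:inner}, we compute the least cost of $U$ and its incident edges, capped at $k+1$, as a function $c$ of the bits on the outer ends of $\delta(U)$.

Now delete $U$. If $|\delta(U)|=2$, join the two outer ends by an edge with cost function $c$, absorbing it if it is a loop. If $|\delta(U)|=1$, absorb $c$ at the outer end. If $\delta(U)$ is empty, add the constant $c$ to a running total. A new edge stands for a path through $U$, so the network is still $H$-free. The function $c$ is plain if everything it replaces was plain, so the number of special vertices and edges does not grow.

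After at most $|V(G)|$ stages the network is empty. The answer is \textsc{Yes} if and only if the total is at most $k$, and in this case undoing the stages gives an assignment.
\end{proof}

Call a class of incidence graphs {\em immersion-closed} if it contains every incidence graph that is immersed in one of its members.

\begin{theorem}\label{thm:main}
Let $H$ be a simple coloured graph. On $H$-free systems, \MLB{} is fixed-parameter tractable if $H$ is planar and subcubic, and otherwise even \MLC{} is W[1]-hard.

On the systems whose incidence graphs lie in an immersion-closed class $\mathcal{C}$, \MLB{} is W[1]-hard if $\mathcal{C}$ contains all planar subcubic incidence graphs, and is fixed-parameter tractable otherwise.
\end{theorem}

\begin{proof}
Suppose that $H$ is immersed in a planar cubic graph $G$. Then $H$ is subcubic. If $H$ were not planar, it would contain a subdivision of $K_{3,3}$, so $K_{3,3}$ would be immersed in $G$. In a cubic graph the paths of such an immersion are internally disjoint, which contradicts the planarity of $G$. So if $H$ is not both planar and subcubic, then all systems in Theorem \ref{thm:hard} are $H$-free. Together with Theorem \ref{thm:fpt}, this proves the first statement.

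If $\mathcal{C}$ contains all planar subcubic incidence graphs, apply Theorem \ref{thm:hard}. If it omits one such graph $H$, then all its members are $H$-free, and Theorem \ref{thm:fpt} applies.
\end{proof}

\section{Discussion}\label{sec:last}

We have shown that the hardness result of \cite{CGJY} extends to planar incidence graphs, and that, unless FPT=W[1], it extends to no immersion-closed class which omits a planar subcubic incidence graph. In the other direction, the fixed-parameter tractability proved there for the two colourings of $K_{1,3}$ holds for every excluded planar subcubic graph. We have made no attempt to optimize the function $f$ in Theorem \ref{thm:fpt}.

Three questions remain. The first is whether a similar dichotomy holds for excluded subdivisions. For subcubic systems and cubic $H$ the two notions coincide, but in general a variable with many appearances can carry many edge-disjoint paths, and our proof does not apply. The second is for which $H$ the nonparameterized problem is polynomial time solvable. Finally, systems with at most two variables per equation admit a randomized polynomial kernel \cite{CGJY,KW}, and we do not know whether the same holds for $H$-free systems whenever $H$ is planar and subcubic.

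\begin{thebibliography}{99}

\bibitem{BELM} \'E. Bonnet, L. Egri, B. Lin and D. Marx, Fixed-parameter approximability of Boolean MinCSPs. arXiv:1601.04935.

\bibitem{CLL} J. Chen, Y. Liu and S. Lu, An improved parameterized algorithm for the minimum node multiway cut problem. Algorithmica 55 (2009).

\bibitem{CDKS} M. Chudnovsky, Z. Dvo\v{r}\'ak, T. Klimo\v{s}ov\'a and P. Seymour, Immersion in four-edge-connected graphs. arXiv:1308.0827.

\bibitem{CGJY} R. Crowston, G. Gutin, M. Jones and A. Yeo, Parameterized complexity of satisfying almost all linear equations over $\F$. arXiv:1110.5915.

\bibitem{book} M. Cygan, F.V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, {\em Parameterized Algorithms}. Springer, 2015.

\bibitem{DJOOW} K.K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov and M. Wahlstr\"om, Almost consistent systems of linear equations. arXiv:2208.02732.

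\bibitem{ER} P. Erd\H{o}s and R. Rado, Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960).

\bibitem{FSW} Q. Fang, S. Shao and Y. Wu, Binary affine optimization with nearly-graphic constraint matrices. arXiv:2611.22944.

\bibitem{FGLSZ} F.V. Fomin, P.A. Golovach, D. Lokshtanov, S. Saurabh and M. Zehavi, Covering vectors by spaces in perturbed graphic matroids and their duals. arXiv:1902.06957.

\bibitem{Forney} G.D. Forney, Codes on graphs: normal realizations. IEEE Trans. Inform. Theory 47 (2001).

\bibitem{KKPW} E.J. Kim, S. Kratsch, M. Pilipczuk and M. Wahlstr\"om, Flow-augmentation III: Complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. arXiv:2207.07422.

\bibitem{KW} S. Kratsch and M. Wahlstr\"om, Compression via matroids: a randomized polynomial kernel for Odd Cycle Transversal. arXiv:1107.3068.

\bibitem{Marx} D. Marx, Parameterized graph separation problems. Theoret. Comput. Sci. 351 (2006).

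\bibitem{McColl} W.F. McColl, Planar crossovers. IEEE Trans. Comput. 30 (1981).

\bibitem{PR} L. Perkovi\'c and B. Reed, An improved algorithm for finding tree decompositions of small width. Internat. J. Found. Comput. Sci. 11 (2000).

\bibitem{PTW} E. Protopapas, D.M. Thilikos and S. Wiederrecht, Colorful minors. arXiv:2507.10467.

\bibitem{RSV} B. Reed, K. Smith and A. Vetta, Finding odd cycle transversals. Oper. Res. Lett. 32 (2004).

\bibitem{RS5} N. Robertson and P.D. Seymour, Graph minors V. Excluding a planar graph. J. Combin. Theory Ser. B 41 (1986).

\bibitem{RS7} N. Robertson and P.D. Seymour, Graph minors VII. Disjoint paths on a surface. J. Combin. Theory Ser. B 45 (1988).

\bibitem{RS13} N. Robertson and P.D. Seymour, Graph minors XIII. The disjoint paths problem. J. Combin. Theory Ser. B 63 (1995).

\bibitem{Wollan} P. Wollan, The structure of graphs not admitting a fixed immersion. arXiv:1302.3867.

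\end{thebibliography}

\end{document}
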